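\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{\bf Hardness of exact regions of attraction from Lipschitz data in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples of a vector field and a Lipschitz bound $M$ determine a largest set of initial states that can be guaranteed to reach a target at time $T$. The Sums-of-Squares method of Khattabi, Tacchi-B\'enard and Olaru approximates a smaller set, defined through a differential inclusion. We show that this relaxation cannot be removed at polynomial cost unless $\mathrm P=\mathrm{NP}$. In the plane, with $MT$ polynomial in the input size, it is NP-hard to tell whether the data certify at least $99\%$ of a disc or at most $1\%$ of it. In dimension three, the same holds for a box with $MT$ logarithmic, and membership with an inverse polynomial margin is coNP-complete already for $MT=300$. In both three-dimensional regimes, membership with a margin in the relaxed set is decidable in polynomial time.
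\end{abstract}

\section{Introduction}

A guarantee obtained from data has to hold for every system that could have produced the data. When the only prior knowledge is a Lipschitz bound, each sample confines the velocity at each state to a ball~\cite{MN}. Intersecting these balls gives a differential inclusion, which has been used for reachability analysis~\cite{DVGPT} and for the search of Lyapunov functions~\cite{TLJ,KTGO}.

Building on the model-based programs of~\cite{HK,KHJ}, Khattabi, Tacchi-B\'enard and Olaru~\cite{KTO} apply Sums-of-Squares (SoS) programming to this inclusion to approximate the Finite Horizon Region of Attraction (FH-RoA). They point out that the inclusion enforces the Lipschitz condition only against the samples, and not between two unsampled states~\cite[Remark~9]{KTO}. Their scalar example suggests that nothing is lost, and the relaxation is adopted again in~\cite[Remark~2]{KTO2}. The natural improvement would be a method that uses the whole Lipschitz assumption, and so certifies everything that the data imply.

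Recent lower bounds in data-driven reachability concern what the samples fail to reveal~\cite{LTSM,Huang}. They do not address the cost of extracting what the samples do reveal. Computational lower bounds for differential equations typically let the dimension grow~\cite{AMT,CEW}, or require exponentially fine precision~\cite{Kaw,Blanc}.

The closest precedents are in robust control. Time-varying structured uncertainty admits an exact convex test~\cite{Shamma}, whereas constant real parameters lead to NP-hardness~\cite{BYDM}. Likewise, robust Markov decision processes become hard when the uncertainty is coupled across states~\cite{WKR}. In those problems, the reduction is free to design the coupling. Here the coupling is a single Euclidean inequality in $\R^2$ or $\R^3$, the admissible and target sets are fixed and convex, and the instance must be encoded in the samples.

This paper shows that the exact problem is nevertheless hard, in the worst case over datasets.
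\begin{itemize}
\item In the plane, with a polynomial horizon, it is NP-hard to distinguish datasets that certify almost all of the admissible set from datasets that certify almost none of it. Unconditionally, the inclusion can lose almost all of the certifiable volume. In dimension one it loses nothing.
\item In dimension three, hardness persists for a logarithmic horizon. For membership with an inverse polynomial margin $\varepsilon$, it persists for a constant horizon.
\item In dimension three, up to factors polynomial in the input size, this membership problem takes time $\kappa^{O(1)}$ for the relaxed set, where $\kappa=e^{MT}/\varepsilon$. For the exact set it takes time $\exp(\kappa^{\Theta(1)})$, the lower bound being conditional on the Exponential Time Hypothesis (ETH).
\end{itemize}
To our knowledge, no computational lower bound was previously available for this problem.

Section~\ref{sec:data} defines the two sets and compares them on toy examples. Section~\ref{sec:results} states the results, and Section~\ref{sec:hard} constructs the hard datasets. The longer proofs are in the appendices.

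\medskip
\noindent{\bf Notation:} Norms are Euclidean, $B(x,\varepsilon)$ is a closed ball, $[k]\triangleq\{1,\dots,k\}$ and $a_+\triangleq\max(a,0)$. The \emph{tent} on an interval equals $1$ at its midpoint, vanishes at its ends and outside it, and is affine on each half. The size of a graph is its number of vertices plus its number of edges. Constants in $O(\cdot)$ depend only on the dimension, on the fixed sets and on the volume tolerance $\delta$.

\section{Certifiable region of attraction}\label{sec:data}

\subsection{Problem statement}

For a Lipschitz field $f:\R^n\to\R^n$, let $X_0(f)$ be the set of initial states whose trajectory under $\dot x=f(x)$ remains in $X$ on $[0,T]$ and belongs to $X_T$ at time $T$. The field is known through a dataset $D=\{(x_i,y_i)\}_{i\in[N]}$, with $y_i=f(x_i)$, and a Lipschitz bound $M$. We rescale time so that $M=1$; thus $T$ stands for $MT$.

\begin{assumption}\label{asm}
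The dimension $n$ is fixed, $X_T\subset X$ are fixed rational balls or boxes, and $T$ is a positive integer. The dataset is nonempty, rational and contained in a fixed ball. It is consistent: $\|y_i-y_j\|\le\|x_i-x_j\|$ for all $i,j$.
\end{assumption}

Let $\cF(D)$ be the set of $1$-Lipschitz fields on $\R^n$ that interpolate $D$. The \emph{certifiable} FH-RoA is
\[
X_0^\sharp\triangleq\bigcap_{f\in\cF(D)}X_0(f).
\]
Every inner approximation that is sound for all consistent systems is a subset of $X_0^\sharp$.

\subsection{The relaxed region}

The \emph{worst-case} FH-RoA $X_0^\star$ of~\cite{KTO} consists of the states from which all absolutely continuous solutions of
\begin{equation}\label{eq:incl}
\dot x\in F_D(x)\triangleq\bigcap_{i\in[N]}B\bigl(y_i,\|x-x_i\|\bigr)
\end{equation}
remain in $X$ on $[0,T]$ and end in $X_T$. A trajectory that switches between elements of $\cF(D)$ solves~\eqref{eq:incl}. In particular $X_0^\star\subset X_0^\sharp$.

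We use Kirszbraun's theorem: a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space~\cite[Chapter~1]{BL}. The following approximate version is obtained by lifting to extra dimensions, a device that we borrow from~\cite{Kop}.

\begin{lemma}\label{lem:lift}
Let $S,S'\subset\R^n\times\R^n$ and $0<\nu\le R$. Suppose that $S$ is the graph of a $1$-Lipschitz map, and that all $(x,y),(x',y')\in S\cup S'$ satisfy
\[
\|x-x'\|\le R,\qquad \|y-y'\|\le\|x-x'\|+\nu .
\]
Then some $1$-Lipschitz $f:\R^n\to\R^n$ satisfies $f(x)=y$ on $S$ and $\|f(x)-y\|\le\sqrt{3R\nu}$ on $S'$.
\end{lemma}
\begin{proof}
Put $\tau=\sqrt{3R\nu}$ and work in $\R^n\oplus\ell^2(S')$. Send $(x,0)$ to $y$ for $(x,y)\in S$. Send $(x,\tau\mathbf 1_{\{(x,y)\}})$ to $y$ for $(x,y)\in S'$. This map is $1$-Lipschitz, since $(\|x-x'\|+\nu)^2\le\|x-x'\|^2+\tau^2$. Extend it, and restrict the extension to $\R^n\oplus\{0\}$.
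\end{proof}

\subsection{Illustration on two toy examples}\label{sec:toy}

On the line, the relaxation is harmless.

\begin{proposition}
If $n=1$, then $X_0^\star=X_0^\sharp$.
\end{proposition}
\begin{proof}
Here $F_D(x)=[f_-(x),f_+(x)]$, where $f_-(x)=\max_i(y_i-|x-x_i|)$ and $f_+(x)=\min_i(y_i+|x-x_i|)$ both belong to $\cF(D)$. By the comparison principle, each solution of~\eqref{eq:incl} lies between the trajectories of $f_-$ and $f_+$. As $X$ and $X_T$ are intervals, $X_0^\sharp\subset X_0(f_-)\cap X_0(f_+)\subset X_0^\star$.
\end{proof}

In $\R^3$, consider two skew lines, travelled with the following velocities:
\[
x=(s,0,-1),\quad y=\bigl(\sqrt{2+s^2},0,0\bigr),\qquad
x'=(0,s',1),\quad y'=\bigl(0,\sqrt{2+s'^2},0\bigr).
\]
Along each line the Lipschitz inequality is strict. Between the lines,
\[
\|y-y'\|^2=4+s^2+s'^2=\|x-x'\|^2\qquad\text{for all }s,s'.
\]
This is the identity behind Dixon's flexible bipartite linkage~\cite{Dixon}. A trajectory that visits both lines has local freedom on each, but every choice made on one line constrains every choice made on the other. The inclusion~\eqref{eq:incl} ignores these constraints. Section~\ref{sec:space} perturbs this example so that it forbids a prescribed list of pairs of choices.

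\section{The complexity of certification}\label{sec:results}

\subsection{Upper bounds}

To exclude difficulties that come only from precision, we use a promise form of \emph{weak membership}~\cite{GLS}. The input consists of $D$, $T$, a rational point $x_0\in X$ and a rational margin $\varepsilon\in(0,1]$. The ball $B(x_0,\varepsilon)$ is promised to be contained in the set under study or disjoint from it, and one must decide which. We write $\kappa\triangleq e^T/\varepsilon$.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{asm}, weak membership in $X_0^\star$ is decidable in time polynomial in $\kappa$ and the input size. For $X_0^\sharp$, a negative answer has a witness of $\kappa^{O(1)}$ bits that can be checked within such a time bound. Hence weak membership in $X_0^\sharp$ is decidable in time $\exp(\kappa^{O(1)})$ times a polynomial in the input size.
\end{proposition}
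\begin{proof}
The algorithms are given in Appendix~\ref{app:upper}.
\end{proof}

\subsection{Lower bound in the plane}

\begin{theorem}\label{thm:plane}
Let $X=X_T$ be the closed unit disc of $\R^2$ and let $0<\delta<1/2$. There exist a constant $c>0$, a finite union of rational boxes $\Omega\subset X$ with $\vol(\Omega)\ge(1-\delta)\vol(X)$, and a polynomial-time algorithm that maps a graph to a dataset $D$ and a horizon $T$, written in unary, such that Assumption~\ref{asm} holds and:
\begin{itemize}
\item[(i)] if the graph is $3$-colourable, then $\Omega\cap X_0^\sharp=\emptyset$;
\item[(ii)] otherwise $\Omega\subset X_0^\sharp$, and even $\Omega\subset X_0(f)$ for every $N^c$-Lipschitz interpolant $f$ of $D$;
\item[(iii)] in both cases, $\Omega\cap X_0^\star=\emptyset$.
\end{itemize}
\end{theorem}
\begin{proof}
The dataset is built in Section~\ref{sec:plane} and analysed in Appendix~\ref{app:plane}.
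\end{proof}

\begin{remark}
For a graph that is not $3$-colourable, (ii) and (iii) give an unconditional example. The data certify a fraction at least $1-\delta$ of the disc, whereas inner approximations of $X_0^\star$ cover a fraction at most $\delta$, whatever the SoS degree.
\end{remark}

\subsection{Lower bound for short horizons}

In Theorem~\ref{thm:plane}, $e^T$ is exponentially large. In dimension three, hardness occurs in the range where Proposition~\ref{prop:upper} makes the relaxed problem easy.

\begin{theorem}\label{thm:space}
Let $n=3$ and $0<\delta<1/2$. There exist rational boxes $X_T,\Omega\subset X$, where $\Omega$ contains a unit ball with rational centre and $\vol(\Omega)\ge(1-\delta)\vol(X)$, with the following property. A polynomial-time algorithm maps a graph of size $m\ge2$ to a dataset $D$ satisfying Assumption~\ref{asm}, with $N\ge m$, a point $x_0$, a margin $\varepsilon\ge m^{-O(1)}$ and an integer $T_1=O(\log m)$. For both choices
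\[
(S,T)=\bigl(B(x_0,\varepsilon),\,300\bigr)\qquad\text{and}\qquad(S,T)=(\Omega,\,T_1),
\]
one has $S\cap X_0^\sharp=\emptyset$ if the graph is $3$-colourable, and $S\subset X_0^\sharp$ otherwise.
\end{theorem}
\begin{proof}
The dataset is built in Section~\ref{sec:space} and analysed in Appendix~\ref{app:space}.
\end{proof}

\begin{corollary}\label{cor:eth}
For the boxes of Theorem~\ref{thm:space}, consider either of the regimes:
\begin{itemize}
\item[(a)] $T=300$, and $1/\varepsilon$ is an integer written in unary;
\item[(b)] $\varepsilon=1$ and $T\le C\log N$, for a sufficiently large constant $C$.
\end{itemize}
As a promise problem, weak membership is in $\mathrm P$ for $X_0^\star$ and is coNP-complete for $X_0^\sharp$. Under ETH there is $c>0$ such that, in each regime, the latter problem cannot be solved in time $\exp(\kappa^c)$ times a polynomial in the input size.
\end{corollary}
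\begin{proof}
In both regimes $\kappa$ is polynomial in the input size, so Proposition~\ref{prop:upper} gives the upper bounds. Theorem~\ref{thm:space} gives hardness, with $\kappa$ and the input size at most $m^{O(1)}$. Under ETH, $3$-colourability of graphs of size $m$ cannot be decided in time $2^{o(m)}$~\cite{IPZ}.
\end{proof}

The next consequence covers any polynomial-time refinement of the method of~\cite{KTO} with the same form of output.

\begin{corollary}
Let $n\in\{2,3\}$ and $\lambda\in(0,1]$, and suppose $\mathrm P\ne\mathrm{NP}$. For suitable fixed $X$ and $X_T$, no algorithm running in time polynomial in $T$ and the input size always returns the full coefficient list of a rational polynomial $w$ such that
\[
\check X_0\triangleq\{x\in X\mid w(x)<1\}\subset X_0^\sharp,\qquad \vol(\check X_0)\ge\lambda\vol(X_0^\sharp).
\]
For $n=3$, this remains true if time polynomial in $e^T$ is allowed.
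\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:plane} or~\ref{thm:space} with $\delta<\lambda(1-\delta)$. Then $\check X_0$ meets $\Omega$ exactly when the graph is not $3$-colourable. Emptiness of a semi-algebraic set in a fixed number of variables is decidable in time polynomial in the number, degree and bit size of its defining polynomials~\cite{BPR}.
\end{proof}

\section{Hard datasets}\label{sec:hard}

Each construction has a size parameter $m$, which we assume large enough after padding the graph.

\subsection{From a partially known field to samples}

We first prescribe a $1$-Lipschitz field $g$ on a compact set $K$, and then sample it. Let $\cE(g)$ be the set of $1$-Lipschitz extensions of $g$ to $\R^n$. In both constructions, $K$ lies in a fixed ball $B_0\supset X$ and $g=O(1)$. Moreover $K$ and $g$ are given by explicit formulas. Evaluating these on a grid yields, in time polynomial in $m$ and $1/\tau$, a finite rational set within Hausdorff distance $\tau$ of the graph of $g$.

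\begin{lemma}\label{lem:sample}
In this situation, for $0<\nu<1$, one can compute in time polynomial in $m$ and $1/\nu$ a consistent rational dataset $D$ within Hausdorff distance $\nu$ of the graph of $g$, with the following property. Each element of $\cF(D)$ is within $\nu$ of an element of $\cE(g)$, uniformly on $B_0$, and conversely.
\end{lemma}
\begin{proof}
For a small rational $\tau$, take a finite rational set within distance $\tau^2/4$ of the graph. Its elements satisfy $\|y-y'\|\le\|x-x'\|+\tau^2$. Keep a maximal subset whose states are $\tau$-separated, and divide the velocities by $1+\tau$. The result $D$ is consistent and within $O(\tau)$ of the graph.

If $f\in\cF(D)$, then $f-g=O(\tau)$ on $K$. Apply Lemma~\ref{lem:lift} with $S$ the graph of $g$ and $S'$ the graph of $f$ over $B_0$. If $f\in\cE(g)$, apply it with $S=D$ and $S'$ again the graph of $f$ over $B_0$. Both errors are $O(\sqrt\tau)$, so it suffices to take for $\tau$ a small multiple of $\nu^2$.
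\end{proof}

\subsection{Example in $\R^2$}\label{sec:plane}

The trajectory will spiral through a thin annulus, crossing the same unsampled gaps on every lap. The laps are so close that a Lipschitz field deflects all of them by nearly the same amounts. The gaps thus store a vector $\xi$, and the sampled part of the field tests it.

\paragraph{Linear tests.}
Take a graph of size $m$, with vertices labelled in $[m]$, and let $\xi=(\xi_0,\dots,\xi_m)$. Define $m$ tests $(\ell_k,Z_k)$: a vertex $a$ gives $(\xi_a,\{0,1,2\})$, and an edge $ab$ gives $(\xi_a-\xi_b,\{\pm1,\pm2\})$. Define row vectors $A_l\in\{1,2,3\}^{m+1}$ and sets $S_l$, for $l\in[2m]$, by
\[
A_{2k-1}\xi=2\sum_j\xi_j+\ell_k(\xi),\quad A_{2k}\xi=2\sum_j\xi_j-\ell_k(\xi),\quad S_{2k-1}=Z_k,\quad S_{2k}=\{0\}.
\]
Write $\Sigma_l(\xi)=(A_1+\dots+A_l)\xi$ and $\Sigma_0=0$.

\begin{lemma}\label{lem:tests}
If the graph is $3$-colourable, some $\xi\in[-2m,2m]^{m+1}$ satisfies $\Sigma_l(\xi)\in S_l$ for all $l$. If some real $\xi$ satisfies $\dist(\Sigma_l(\xi),S_l)\le1/8$ for all $l$, the graph is $3$-colourable.
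\end{lemma}
\begin{proof}
Given a colouring, let $\xi_a\in\{0,1,2\}$ be the colour of $a$, set the unused entries to zero, and choose $\xi_0$ so that $\sum_j\xi_j=0$. Conversely, the identity $\ell_k=\Sigma_{2k-1}-(\Sigma_{2k-2}+\Sigma_{2k})/2$ gives $\dist(\ell_k(\xi),Z_k)\le1/4$. Rounding the $\xi_a$ then yields colours in $\{0,1,2\}$ that differ by at least $3/4-1/2>0$ along each edge.
\end{proof}

\paragraph{The field.}
Fix a small rational $\beta>0$ and use polar coordinates $(r,\varphi)$ on the annulus $\beta\le r\le2$. Put
\[
h=m^{-10},\quad \mu=h^2,\quad L=m^4,\quad r_0=1-\mu L(2m+\tfrac12),\quad z=(r-r_0)/\mu .
\]
The unit circle is $z=L(2m+\frac12)$. The \emph{gaps} are the intervals $I_j=(\varphi_j-h,\varphi_j+h)$, with $\varphi_j=\beta+\beta(j+1)/(m+2)$ and $0\le j\le m$.

Let $a_l:[\beta,2\beta]\to[1,3]$ be $C^1$ and piecewise cubic, equal to $1$ near both ends and to $A_{lj}$ on $I_j$, with $a_l'=O(m)$ and $a_l''=O(m^2)$. Let $q$ be the odd function with $q(u)=\min(u,(L/2-u)_+)$ for $u\ge0$. Set
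\[
d(z)=\min\Bigl(1,\dist\bigl(z,\textstyle\bigcup_{l\in[2m]}(lL+S_l)\bigr)\Bigr).
\]
The field $G$ is defined on four sectors, $\chi(\varphi)$ being the tent on the current sector:
\[
\begin{array}{llll}
\text{shift}&\varphi\in[0,\beta]:&\dot\varphi=1,&\dot z=2L\chi/\beta,\\[3pt]
\text{reading}&\varphi\in[\beta,2\beta]:&\dot\varphi=1,&\dot z=-\sum_{l}(a_l'/a_l)\,q(z-lL),\\[3pt]
\text{gate}&\varphi\in[2\beta,3\beta]:&\dot\varphi=1-\chi+\chi\mu\bigl(\frac1{10}-d(z)\bigr),&\dot z=0,\\[3pt]
\text{collector}&\varphi\in[3\beta,2\pi]:&\dot\varphi=1,&\dot r=m\chi\,(r_0-r)_+ .
\end{array}
\]
For $\xi\in[-2m,2m]^{m+1}$, obtain $G_\xi$ from $G$ by adding $\sum_j\xi_j(h-|\varphi-\varphi_j|)_+$ to $\dot r$.

The components $\dot r$ and $\dot\varphi$ of these fields are continuous, of size $O(m)$, and $O(m)$-Lipschitz in $(r,\varphi)$. Polar coordinates are bi-Lipschitz on the annulus, with $\varphi$ taken modulo $2\pi$. Hence all the $G_\xi$, including $G_0=G$, are $C_0m$-Lipschitz for an integer $C_0$ depending only on $\beta$.

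Let $K$ be the annulus without the sectors $\varphi\in I_j$, and let $g=G/(C_0m)$ on $K$. The dataset is given by Lemma~\ref{lem:sample} with $\nu=m^{-30}$, and the horizon is $T=C_0m^3$.

\subsection{Example in $\R^3$}\label{sec:space}

Many laps cannot be afforded on a short horizon. Instead, the trajectory will travel once along each of the skew lines of Section~\ref{sec:toy}, which we call lanes.

\paragraph{A selection problem.}
We use a variant of the problem of paths avoiding forbidden pairs~\cite{GMO}. Lanes $A$ and $B$ each carry $3m$ sites, grouped in consecutive triples, and a map $\iota:[3m]\to[3m]$ is given. A \emph{selection} picks one site in each triple of each lane. A \emph{conflict} is a selected site $i$ of $A$ such that $\iota(i)$ is selected on $B$.

Given a graph, create for each vertex $a$ a triple $(a,0),(a,1),(a,2)$ on $B$. For each edge $ab$ and colour $k$, create a triple on $A$ whose sites are mapped to $(a,k),(b,k),(b,k)$. A conflict-free selection exists exactly when the graph is $3$-colourable. We may assume that the graph has an edge. Adding isolated vertices or repeating triples of $A$ gives both lanes the same number $m$ of triples, comparable to the size of the graph. Set
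\[
h=m^{-13},\qquad\theta=m^{-3},\qquad\sigma=\theta h^3,\qquad b=20mh^4,\qquad\eta=(100m)^{-2},
\]
\[
P^*=3m(1-\theta^2),\qquad \Delta=\theta^2\eta^2/2048,\qquad p_0=-2h^4(P^*-\Delta).
\]
Note that $\Delta$ is a constant multiple of $m^{-10}$.

\paragraph{The road.}
For a fixed integer $R\ge200$, let
\[
X=[-R^2,R]\times[-R,R]^2,\qquad X_T=[-1,1]\times[19,21]\times[-1,1],
\]
and $\Omega=[1-R^2,-30]\times[1-R,R-1]^2$. Choose $R$ so that $\vol(\Omega)\ge(1-\delta)\vol(X)$. The \emph{road} is the $C^1$ curve made of the following pieces:
\begin{enumerate}
\item lane $A$, the segment from $(-10,0,-1)$ to $(10,0,-1)$;
\item a ramp $(s,0,H(s))$, $10\le s\le50$, where $H$ is the cubic rising from $-1$ to $1$ with zero end slopes;
\item three quarters of the horizontal circle of centre $(50,-50,1)$, from $(50,0,1)$ to $(0,-50,1)$;
\item lane $B$, the segment from $(0,-50,1)$ to $(0,20,1)$.
\end{enumerate}
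The tube $U$ is the union of the squares of half-side $b$ centred on the road, with sides along the vertical and the horizontal normal. On the lanes we use orthonormal coordinates $(s,z,p)$:
\[
x=(s,-z,p-1)\ \text{ on }A,\qquad x=(-z,s,p+1)\ \text{ on }B.
\]
Superscripts denote components in these coordinates. At the end of the road, the trajectory will be in $X_T$ exactly when $p\le0$.

\paragraph{Sites and checks.}
Let $\alpha(s)=\sqrt{2+\min(s^2,1/4)}$, $s_i=\frac14+\frac{i}{16m}$ and $\alpha_i=\alpha(s_i)$. Since $\alpha'\ge1/6$ on $(\frac14,\frac12)$,
\begin{equation}\label{eq:sep}
|\alpha_i-\alpha_j|\ge1/(96m)\qquad\text{for distinct }i,j\in[3m].
\end{equation}
Put $a_i=\alpha_{\iota(i)}$ on lane $A$ and $a_i=1$ on lane $B$. Site $i$ is the interval $I_i=[s_i,s_i+h\alpha_i/a_i]$. Define
\[
\rho(s)=\min\bigl(a_ih^3,\;h\dist(s,\partial I_i)\bigr)\ \text{ on }I_i,\qquad\rho=0\ \text{ off the sites}.
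\]
For $0\le i\le3m$, check $i$ is the middle third of $[s_i,s_{i+1}]$. Let $\omega_i$ be one tenth of the tent on it, so that $\int\omega_i=\gamma\triangleq1/(960m)$. Let $Z_i$ be $\{0\}$, $\{2,-1\}$ or $\{1,-2\}$ according as $i\equiv0,1,2\pmod3$.

\paragraph{The field.}
Choose a piecewise affine $O(m)$-Lipschitz function $a:\R\to[1,3/2]$ equal to $\alpha_{\iota(i)}$ on site $i$ of lane $A$. With $\lambda(s)=\min(1,(2-|s|)_+)$, the speeds on the two lanes are
\[
v_A=\sqrt{\alpha^2-\sigma\lambda\,(2a^2+4\alpha-\eta)},\qquad v_B=\sqrt{\alpha^2-2\sigma\lambda\,\alpha^2}.
\]
They equal $3/2$ for $|s|\ge2$. On each lane, with the corresponding speed $v$, set
\begin{equation}\label{eq:G}
G^s=v(s),\qquad G^z=0,\qquad G^p=-v(s)\sum_{i=0}^{3m}\omega_i(s)\min\bigl(2b,\dist(z,\theta h^4Z_i)\bigr).
\end{equation}
We modify this at both ends of the road. On lane $B$, for $s\ge10$, take $G^s=\min(\frac32,\frac14(20-s)_+)$. In the coordinates of lane $A$, for $s\le-10$, take
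\begin{equation}\label{eq:funnel}
G^s=\min\bigl(\tfrac32,\,h^7+\tfrac14|s+20|\bigr),\qquad (G^z,G^p)=-\tfrac1{10}\min(1,-10-s)\,\bigl(\sat z,\,\sat(p-p_0)\bigr),
\end{equation}
where $\sat$ is the projection onto $[-1,1]$. On the ramp and the arc, $G$ is constant on each square of $U$, parallel to the road, and of horizontal speed $3/2$. Its flow there preserves the vertical and lateral offsets from the road.

The set $K$ consists of $\{x\in X\mid x_1\le-10\}$ and of the tube $U$, with one change: over the sites, each square is translated vertically by $\rho(s)$, away from the other lane. Thus on a lane, $K$ is given by
\[
|z|\le b,\qquad|\varsigma p+\rho(s)|\le b,\qquad\text{where }\varsigma=1\text{ on }A\text{ and }\varsigma=-1\text{ on }B.
\]
We let $g$ be the restriction of $G$ to $K$.

At each site, a consistent field can lift the trajectory by about $h^4$. To miss the target, it must take almost all of this lift and lose almost nothing at the checks. We will show that this forces its lateral pushes to encode a selection, and that the Lipschitz condition between the lanes excludes conflicts.

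\section{Conclusion}

The differential inclusion of~\cite{KTO} gives the exact certifiable region on the line, and it can lose almost all of that region in the plane. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method removes this loss on all datasets. In dimension three this is so even for a constant horizon, at inverse polynomial margin.

These are worst-case statements. The datasets are highly non-uniform and the exponents in the reductions are large, so the results do not predict the size of the loss on typical data. They are compatible with the convergence under increasingly dense sampling established in~\cite[Theorem~1]{KTO}. We leave open the complexity of the planar problem with a bounded horizon, and the best exponent $c$ in Corollary~\ref{cor:eth}.

\begin{thebibliography}{99}\small
\bibitem{MN} M.~Milanese and C.~Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol.~40, 2004.
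\bibitem{DVGPT} F.~Djeumou, A.~P. Vinod, E.~Goubault, S.~Putot and U.~Topcu, ``On-the-fly control of unknown smooth systems from limited data,'' arXiv:2009.12733, 2020.
\bibitem{TLJ} M.~Tacchi, Y.~Lian and C.~Jones, ``Robustly learning regions of attraction from fixed data,'' arXiv:2305.12813, 2023.
\bibitem{KTGO} O.~Khattabi, M.~Tacchi-B\'enard, M.~Gulan and S.~Olaru, ``Data-driven approximation of regions of attraction via an LP-based selection of PWA Lyapunov functions,'' arXiv:2605.19961, 2026.
\bibitem{HK} D.~Henrion and M.~Korda, ``Convex computation of the region of attraction of polynomial control systems,'' \emph{IEEE Trans. Automat. Control}, vol.~59, 2014.
\bibitem{KHJ} M.~Korda, D.~Henrion and C.~N. Jones, ``Inner approximations of the region of attraction for polynomial dynamical systems,'' in \emph{IFAC NOLCOS}, 2013.
\bibitem{KTO} O.~Khattabi, M.~Tacchi-B\'enard and S.~Olaru, ``Convex computation of regions of attraction from data using Sums-of-Squares programming,'' arXiv:2507.14073, 2025.
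\bibitem{KTO2} O.~Khattabi, M.~Tacchi-B\'enard and S.~Olaru, ``Convex computation of cost bounds for data-driven nonlinear optimal control,'' arXiv:2611.32747, 2026.
\bibitem{LTSM} J.~Liu, I.~Tabbara, H.~Sibai and E.~Mallada, ``On the limits of sampling-based reachability: geometry, dynamics, and sample complexity,'' arXiv:2607.18606, 2026.
\bibitem{Huang} Y.~Huang, Z.~Zhang, A.~Hafez, W.~Wu, P.~Xie, Z.~Zeng and A.~Alanwar, ``Certifying plans under model mismatch: a trilemma for reachability from scarce data,'' arXiv:2608.02453, 2026.
\bibitem{AMT} A.~A. Ahmadi, A.~Majumdar and R.~Tedrake, ``Complexity of ten decision problems in continuous time dynamical systems,'' arXiv:1210.7420, 2012.
\bibitem{CEW} T.~S. Cubitt, J.~Eisert and M.~M. Wolf, ``Extracting dynamical equations from experimental data is NP-hard,'' arXiv:1005.0005, 2010.
\bibitem{Kaw} A.~Kawamura, ``Lipschitz continuous ordinary differential equations are polynomial-space complete,'' \emph{Comput. Complexity}, vol.~19, 2010.
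\bibitem{Blanc} M.~Blanc, ``PSPACE-completeness of the reachability relation of robust dynamical systems,'' arXiv:2610.26206, 2026.
\bibitem{Shamma} J.~S. Shamma, ``Robust stability with time-varying structured uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol.~39, 1994.
\bibitem{BYDM} R.~D. Braatz, P.~M. Young, J.~C. Doyle and M.~Morari, ``Computational complexity of $\mu$ calculation,'' \emph{IEEE Trans. Automat. Control}, vol.~39, 1994.
\bibitem{WKR} W.~Wiesemann, D.~Kuhn and B.~Rustem, ``Robust Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~38, 2013.
\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, vol.~1. AMS, 2000.
\bibitem{Kop} E.~Kopeck\'a, ``Bootstrapping Kirszbraun's extension theorem,'' \emph{Fund. Math.}, vol.~217, 2012.
\bibitem{Dixon} A.~C. Dixon, ``On certain deformable frameworks,'' \emph{Messenger of Mathematics}, vol.~29, 1899.
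\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane, ``Which problems have strongly exponential complexity?,'' \emph{J. Comput. System Sci.}, vol.~63, 2001.
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{GMO} H.~N. Gabow, S.~N. Maheshwari and L.~J. Osterweil, ``On two problems in the generation of program test paths,'' \emph{IEEE Trans. Software Eng.}, vol.~2, 1976.
\bibitem{SP} P.~Saint-Pierre, ``Approximation of the viability kernel,'' \emph{Appl. Math. Optim.}, vol.~29, 1994.
\end{thebibliography}

\appendix

\section{Algorithms for weak membership}\label{app:upper}

We prove Proposition~\ref{prop:upper} by a grid discretisation, as is customary in viability theory~\cite{SP}.

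Solutions of~\eqref{eq:incl} satisfy $\|\dot x\|\le\|x\|+O(1)$. Those starting in $X$ therefore have $\|x\|,\|\dot x\|\le R$ on $[0,T]$, for an integer $R=O(e^T)$. Let $1/h$ be a large integer and let $\nu=CRh$, with $C$ a large integer constant.

A \emph{path} is a sequence $\xi_0,\dots,\xi_{T/h}$ in $h^2\mathbb Z^n\cap B(0,2R)$, with $\|\xi_0-x_0\|\le\nu$, whose velocities $u_k=(\xi_{k+1}-\xi_k)/h$ satisfy
\[
\|u_k-y_i\|\le\|\xi_k-x_i\|+\nu\qquad\text{for all }k,i.
\]
It is \emph{coherent} if moreover $\|u_k-u_l\|\le\|\xi_k-\xi_l\|+\nu$ for all $k,l$. It \emph{fails} if some $\xi_k$ is within $\nu$ of the complement of $X$, or if its last point is within $\nu$ of the complement of $X_T$.

Suppose $x_0\notin X_0^\star$, and round a solution that witnesses this to the grid at the times $kh$. During step $k$ the solution is within $O(Rh)$ of $\xi_k$, and its mean velocity is within $O(h)$ of $u_k$. We thus obtain a failing path. If $x_0\notin X_0^\sharp$, the solution can be taken to follow a single $1$-Lipschitz field, and the path is coherent.

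Conversely, take a failing path. Lemma~\ref{lem:lift}, with $S=D$ and $S'=\{(\xi_k,u_k)\}$, gives $f_k\in\cF(D)$ with $\|f_k(\xi_k)-u_k\|=O(R\sqrt h)$. If the path is coherent, we put all the pairs in $S'$ at once, and $f_k$ does not depend on $k$. Since $u_k=O(R)$, the polygon through the $\xi_k$ solves $\dot x=f_k(x)$ on each step $k$, up to a defect $O(R\sqrt h)$.

At the time of failure, choose a point outside $X$, or outside $X_T$, within $2\nu$ of the path. Integrate the switched equation backwards from this point. By Gr\"onwall's inequality, the initial state obtained is within $O(TRe^T\sqrt h)$ of $x_0$. This is less than $\varepsilon$ for a suitable $1/h=\kappa^{O(1)}$. That state is not in $X_0^\star$, and it is not in $X_0^\sharp$ if the path is coherent.

Under the promise, the answer is therefore negative for $X_0^\star$ exactly when a failing path exists. This is decided by a search in a layered graph with $\kappa^{O(1)}$ nodes. The answer is negative for $X_0^\sharp$ exactly when a coherent failing path exists, and such a path is the required witness. \hfill$\square$

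\section{Analysis of the planar dataset}\label{app:plane}

We prove Theorem~\ref{thm:plane}, with the notation of Section~\ref{sec:plane}. For $\beta$ small enough, the set
\[
\{2\beta\le r\le1-\beta,\ \ 4\beta\le\varphi\le2\pi-\beta\}
\]
contains a finite union $\Omega$ of rational boxes of volume at least $(1-\delta)\pi$. Since $N\le m^{O(1)}$, we can fix $c>0$ with $N^c\le m$.

Multiply all velocities by $C_0m$, so that the horizon becomes $m^2$. Any $m$-Lipschitz interpolant of $D$ becomes a field $f$ such that
\begin{equation}\label{eq:class}
f\text{ is }O(m^2)\text{-Lipschitz},\qquad f-G=O(m^{-28})\ \text{ on }K.
\end{equation}
Consequently $f-G=O(m^2h)$ in the gaps. Write $f^r$ and $f^\varphi$ for the values of $\dot r$ and $\dot\varphi$. Outside the open gate sector we have $f^\varphi=1+O(m^2h)$, so $\varphi$ is a valid parameter there and no sector can be left backwards. In the gaps, $G$ has $\dot r=0$. Hence the vector stored by $f$, defined by
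\[
\xi_j(f)\triangleq\frac1\mu\int_{I_j}\frac{f^r}{f^\varphi}(r_0,\varphi)\,d\varphi ,
\]
satisfies $\xi_j(f)=O(m^2)$.

Consider a trajectory starting in $\Omega$. During its first passage through the collector, $\int\chi\,dt$ is at least a positive constant. It therefore leaves the collector with $|r-r_0|\le e^{-c'm}+O(m^{-28})$ for some constant $c'>0$, that is, with $z=O(m^{-8})$. Lap $1$ starts at that moment, and each lap ends at $\varphi=2\pi$.

\begin{lemma}\label{lem:lap}
Let $f$ satisfy~\eqref{eq:class}. Suppose that lap $l\le2m$ starts with $z=(l-1)L+\zeta$, where $|\zeta|\le3$, and put $\zeta'=\zeta+A_l\xi(f)$. The following hold up to time $m^2$.
\begin{itemize}
\item[(a)] The trajectory stays in $X$ during the lap. From its entry into the gate sector until the end of the lap, $z=lL+\zeta'+O(m^{-2})$.
\item[(b)] If the lap is completed, then $\dist(\zeta',S_l)\le\frac1{10}+O(m^{-2})$.
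\item[(c)] If $\dist(\zeta',S_l)\le\frac1{40}$, then the lap takes time $O(\log m)$.
\end{itemize}
\end{lemma}
\begin{proof}
On $K$, the error in~\eqref{eq:class} changes $\dot z$ by $O(m^{-28}/\mu)=O(m^{-8})$. The shift sector thus adds $L+O(m^{-8})$ to $z$.

In the reading sector, let $W=a_l(\varphi)(z-lL)$. As long as $|z-lL|\le L/4$, the definition of $G$ gives $dW/d\varphi=O(m^{-8})$ outside the gaps. In gap $j$,
\[
\frac{dW}{d\varphi}=\frac{A_{lj}}\mu\,\frac{f^r}{f^\varphi}(r,\varphi).
\]
There the quotient $f^r/f^\varphi$ is $O(m^2)$-Lipschitz in $r$, and $|r-r_0|=O(\mu mL)$. So the gap adds to $W$ the amount
\[
A_{lj}\xi_j(f)+O(m^3Lh)=A_{lj}\xi_j(f)+O(m^{-3}).
\]
It follows that $W=O(m^3)$ throughout, and the bound $L/4=m^4/4$ is never reached. As $a_l=1$ at both ends, the sector is left with $z=lL+\zeta'+O(m^{-2})$. In the gate sector, and in the collector where now $z>0$, we have $\dot z=O(m^{-8})$ for a time at most $m^2$. During the whole lap, $z\le lL+O(m^3)<L(2m+\frac12)$. This proves (a).

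When the trajectory first reaches the middle ray of the gate sector, it has $\dot\varphi\ge0$. This forces $d(z)\le\frac1{10}+O(m^{-8})$. Since $z-lL=O(m^3)$, only the set $lL+S_l$ matters in $d(z)$, and (b) follows.

Under the hypothesis of (c), $d(z)\le\frac1{20}$ throughout the gate sector. Then $\dot\varphi\ge\frac12\max(1-\chi,\mu/20)$, and the crossing takes time $O(\log(1/\mu))=O(\log m)$. The other sectors take time $O(1)$.
\end{proof}

By (a) and (b), a completed lap ends with $|z-lL|\le3$, so the lemma applies inductively. On lap $l$ it gives
\begin{equation}\label{eq:laps}
\zeta'=\Sigma_l(\xi(f))+O(1/m).
\end{equation}

\emph{Proof of (ii).} A trajectory from $\Omega$ that leaves $X$ by time $m^2$ has completed $2m$ laps. By (b) and~\eqref{eq:laps}, $\dist(\Sigma_l(\xi(f)),S_l)\le1/8$ for all $l$. The graph is then $3$-colourable by Lemma~\ref{lem:tests}.

\emph{Proof of (i).} Take the vector $\xi$ of Lemma~\ref{lem:tests}. By Kirszbraun's theorem, $G_\xi/(C_0m)$ extends to an element of $\cE(g)$. Lemma~\ref{lem:sample} gives an element of $\cF(D)$ whose rescaled version $f$ is within $O(m^{-28})$ of $G_\xi$ on the annulus. Since $\int(h-|\varphi-\varphi_j|)_+\,d\varphi=\mu$, we get $\xi_j(f)=\xi_j+O(m^{-8})$. By~\eqref{eq:laps} and (c), every trajectory from $\Omega$ completes $2m$ laps in time $O(m\log m)$. The next shift sector takes it to $z\ge(2m+1)L-4$, which is outside $X$, before time $m^2$.

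\emph{Proof of (iii).} Each single test $k$ is passed by a vector $\xi^{(k)}$ with zero sum. For a vertex, take $\xi^{(k)}=0$. For an edge $ab$, take $\xi_a=1$, $\xi_0=-1$ and all other entries zero. During laps $2k-1$ and $2k$, use the element of $\cF(D)$ associated with $\xi^{(k)}$ as in the proof of (i). Lemma~\ref{lem:lap} applies lap by lap, with $\dist(\zeta',S_l)=O(1/m)$, and the trajectory leaves $X$ as before. In the original time scale it solves~\eqref{eq:incl}. \hfill$\square$

\section{Analysis of the three-dimensional dataset}\label{app:space}

We prove Theorem~\ref{thm:space}, with the notation of Section~\ref{sec:space}.

\subsection{The constraint between the lanes}

Let $x=(s,-z,p-1)$ and $x'=(-z',s',p'+1)$ be points of $K\cup U$ on lanes $A$ and $B$, with $|s|,|s'|\le5$. Then $|z|,|z'|\le b$, $p\le b$ and $p'\ge-b$. Hence
\[
\|x-x'\|^2\ge s^2+s'^2+4-O(b),
\]
with equality up to $O(b)$ if both points are in $U$.

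Give these points the velocities $y=(v_A+k^s,-k^z,k^p)$ and $y'=(-k'^z,v_B+k'^s,k'^p)$, where $k,k'=O(h^3)$. Write $\alpha=\alpha(s)$, $\tilde\alpha=\alpha(s')$ and $a=a(s)$. Then
\[
\|y-y'\|^2=v_A(s)^2+v_B(s')^2+2\alpha(k^s+k'^z)+2\tilde\alpha(k'^s+k^z)+O(h^6).
\]
Let $Q=\|x-x'\|^2-\|y-y'\|^2$, and note that $s^2+2-\alpha^2=(s^2-\frac14)_+$. If $\max(|s|,|s'|)\ge1$, this gives $Q\ge\frac34-O(h^3)>0$. Otherwise both cut-offs $\lambda$ equal $1$, and
\begin{equation}\label{eq:Q}
Q\ge\sigma\bigl(2a^2+4\alpha-\eta+2\tilde\alpha^2\bigr)-2\alpha(k^s+k'^z)-2\tilde\alpha(k'^s+k^z)-O(b).
\end{equation}
Equality holds in~\eqref{eq:Q}, up to $O(b)$, when both points are in $U$ and $|s|,|s'|\le\frac12$.

\subsection{Conflict-free selections give Lipschitz fields}

Given a selection, let $c_i=2$ on the selected sites and $c_i=-1$ on the others. In the coordinates of each lane, put
\[
\bar u_i=(1-h)\Bigl(0,\ \theta c_i,\ \sqrt{1-\theta^2c_i^2}\Bigr),\qquad \psi=\min\bigl(\rho(s),\,(\varsigma p+\rho(s)-b)_+\bigr).
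\]
Let $\bar G=G+\psi\,\bar u_i$ over site $i$, and $\bar G=G$ elsewhere. The function $\psi$ vanishes on $K$ and off the sites. On $U$ it satisfies $\rho-2b\le\psi\le\rho$.

\begin{lemma}\label{lem:lip}
The field $G$ is $1$-Lipschitz on $K\cup U$. So is $\bar G$ if the selection is conflict-free.
\end{lemma}
\begin{proof}
We treat $G$ as the case where all $\bar u_i$ vanish. Both fields have norm at most $2$, so only pairs of points at distance less than $4$ matter. Such a pair falls under one of three cases.

\emph{Both points are on the same lane}, the region $x_1\le-10$ being counted with lane $A$. Formula~\eqref{eq:G}, with its modification at the end of that lane, defines a continuous field on all of $\R^3$. Its Jacobian has norm at most $1/2$ almost everywhere. Indeed, in~\eqref{eq:G} the nonzero entries are bounded by $\frac13+O(m\sigma)$, $\frac3{20}$ and $O(mb)$. In the modified parts, one entry is bounded by $\frac14$ and at most four others by $\frac1{10}$.

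Over a site, $G=(v(s),0,0)$ is orthogonal to $\bar u_i$, and $|\partial_s\psi|\le h$, $|\partial_p\psi|\le1$. For a vector $\xi$, the Cauchy--Schwarz inequality then bounds the squared norm of the derivative of $\bar G$ along $\xi$ by
\[
\tfrac14(\xi^s)^2+(1-h)^2\bigl(h|\xi^s|+|\xi^p|\bigr)^2\le\bigl(\tfrac14+h\bigr)(\xi^s)^2+(\xi^p)^2\le\|\xi\|^2 .
\]

\emph{Both points are in the part of $U$ running from $s=5$ on $A$ to $s=-5$ on $B$.} There the slope of the road is at most $3/40$, its curvature is at most $1/50$, and $G$ is locally $\frac1{10}$-Lipschitz. Interpolating linearly the position along the road and the two offsets joins the points, inside $U$, by a path at most twice as long as their distance.

\emph{The points are on different lanes, with $|s|,|s'|\le5$.} We may assume $|s|,|s'|\le1$ and use~\eqref{eq:Q}. Here $k^s=k'^s=0$. Moreover $k^z=\sigma a\zeta$ and $k'^z=\sigma\zeta'$, where each of $\zeta,\zeta'$ is at most $2$ and is positive only over a selected site. Rearranging~\eqref{eq:Q} gives
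\[
Q/\sigma\ge2(\tilde\alpha-a)^2-\eta+2\alpha(2-\zeta')+2\tilde\alpha a(2-\zeta)-O(m^{-9}).
\]
If $\zeta\le0$ or $\zeta'\le0$, one term on the right is at least $4$, and $Q>0$. Otherwise the points lie over selected sites $i$ and $j$, and $j\ne\iota(i)$. Then~\eqref{eq:sep} gives $|\tilde\alpha-a|\ge1/(96m)-O(h)\ge\sqrt\eta$, so $Q/\sigma\ge\eta-O(m^{-9})>0$.
\end{proof}

Thus $g$ is $1$-Lipschitz for every graph. For a conflict-free selection, $\bar G$ extends to an element $\bar f$ of $\cE(g)$.

\subsection{The final height}

Call a trajectory \emph{centred} if it passes through a point of lane $A$ with $-10\le s\le-4$, $|z|\le h^5$ and $|p-p_0|\le h^5$.

\begin{lemma}\label{lem:height}
For every $f\in\cE(g)$, a centred trajectory subsequently follows the road inside $U$. After the last check of lane $B$, its height $p$ has a constant value $p_\infty$.
\begin{itemize}
\item[(a)] If there is no conflict-free selection, then $p_\infty\le-\Delta h^4$.
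\item[(b)] If $f=\bar f$ for a conflict-free selection, then $p_\infty\ge\Delta h^4$.
\end{itemize}
\end{lemma}
\begin{proof}
Off the sites, $f=G$ on $U$. Over a site, the vertical translate of a point of $U$ by $-\varsigma\rho(s)$ lies in $K$, and $G$ takes the same value at both points. Hence $k\triangleq f-G$ satisfies $\|k\|\le\rho(s)$ on $U$.

Parametrise the trajectory by $s$ on each lane, as long as it remains in $U$, and set
\[
u_i=\frac1{\alpha_ih^4}\int_{I_i}k\,ds .
\]
Then $\|u_i\|\le1$, and the mean of $k$ over $I_i$ is $a_ih^3u_i$. Since $\dot s=\alpha_i+O(h)$ on $I_i$, crossing the site adds $h^4\bigl((u_i^z,u_i^p)+O(h)\bigr)$ to $(z,p)$.

In check $i$, the offset $z$ has a constant value $z_i$. The height decreases by $\gamma h^4d_i$, where
\[
h^4d_i=\dist(z_i,\theta h^4Z_i)\le2b .
\]
Over both lanes, the sites change each offset by at most $7mh^4$, and the checks lower $p$ by at most $b/50$. As $|p_0|\le6mh^4$ and $b=20mh^4$, the trajectory never reaches the sides of $U$. Each lane therefore adds $h^4P$ to the height, where
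\begin{equation}\label{eq:P}
P=\sum_{i=1}^{3m}u_i^p-\gamma\sum_{i=0}^{3m}d_i+O(mh).
\end{equation}
Writing $P_A$ and $P_B$ for the two values, we have
\begin{equation}\label{eq:final}
p_\infty/h^4=P_A+P_B-2P^*+2\Delta+O(h).
\end{equation}

\emph{Proof of (a).} Fix a lane. Let $\hat z_i\in Z_i$ attain the distance defining $d_i$, and now put
\[
c_i=\hat z_i-\hat z_{i-1},\qquad e_i=u_i^z-\theta c_i .
\]
Then $|e_i|\le d_{i-1}+d_i+O(h)$. On a triple, the possible values of the $c_i$ are
\[
(2,-1,-1),\qquad(-1,2,-1),\qquad(-1,-1,2),\qquad(2,-4,2).
\]
So every triple contains a site with $c_i=2$, and $\sum_ic_i^2\ge6m$. From $\|u_i\|\le1$ and $|c_i|\le4$ we get
\[
u_i^p\le1-\tfrac12(u_i^s)^2-\tfrac12(\theta c_i+e_i)^2\le1-\tfrac12\theta^2c_i^2+4\theta|e_i|-\tfrac12\bigl((u_i^s)^2+e_i^2\bigr).
\]
Insert this in~\eqref{eq:P}. Since $8\theta\le\gamma$, the losses at the checks absorb the terms $4\theta|e_i|$, and
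\begin{equation}\label{eq:loss}
P\le P^*-\frac12\sum_{i=1}^{3m}\bigl((u_i^s)^2+e_i^2\bigr)+O(mh).
\end{equation}

Select in each triple of each lane a site with $c_i=2$. By hypothesis there is a conflict, between site $i$ of $A$ and site $j=\iota(i)$ of $B$, say. Mark the quantities of lane $B$ with primes. As $f$ is $1$-Lipschitz, $Q\ge0$ for any two points of the trajectory over these sites.

Average the equality case of~\eqref{eq:Q} over $(s,s')$ in the product of the two sites. There $a=\alpha_j$, $\alpha=\alpha_i+O(h)$ and $\tilde\alpha=\alpha_j+O(h)$. The means of $k$ and $k'$ are $\alpha_jh^3u_i$ and $h^3u_j'$. After division by $h^3$,
\begin{align*}
0&\le\theta(4\alpha_j^2+4\alpha_i-\eta)-2\alpha_i\bigl(\alpha_ju_i^s+2\theta+e_j'\bigr)-2\alpha_j\bigl(u_j'^s+\alpha_j(2\theta+e_i)\bigr)+O(mh)\\
&=-\theta\eta-2\alpha_i\alpha_ju_i^s-2\alpha_ie_j'-2\alpha_ju_j'^s-2\alpha_j^2e_i+O(mh).
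\end{align*}
The four coefficients add up to at most $15$ in modulus, and $mh=o(\theta\eta)$. Hence one of $|u_i^s|,|e_i|,|u_j'^s|,|e_j'|$ is at least $\theta\eta/16$. By~\eqref{eq:loss},
\[
P_A+P_B\le2P^*-\theta^2\eta^2/512+O(mh)=2P^*-4\Delta+O(m^{-12}).
\]
Together with~\eqref{eq:final}, this proves (a).

\emph{Proof of (b).} Here the $c_i$ are those of the selection, and $k=\psi\,\bar u_i$. The bounds on $\psi$ give $\int_{I_i}\psi\,ds=\alpha_ih^4(1+O(mh))$, so
\[
u_i^z=\theta c_i+O(mh),\qquad u_i^p=1-\tfrac12\theta^2c_i^2+O(\theta^4+mh).
\]
The partial sum $c_1+\dots+c_i$ belongs to $Z_i$, and it vanishes at the end of a lane. Hence $d_i=O(m^2h)$ on both lanes. Since $\sum_ic_i^2=6m$, formula~\eqref{eq:P} gives
\[
P=P^*+O(m\theta^4+m^2h)=P^*+O(m^{-11}).
\]
This error is $o(\Delta)$, so~\eqref{eq:final} proves (b).
\end{proof}

\subsection{Horizons and sampling}

Let $x_0$ be the point of lane $A$ with $(s,z,p)=(-5,0,p_0)$, and let $\varepsilon=h^5$. Take any $f\in\cE(g)$.

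Trajectories from $B(x_0,\varepsilon)$ are centred. They reach $s=14$ on lane $B$ after a horizontal distance less than $355$, covered at a horizontal speed greater than $1.4$. They reach $s=19.5$ after a further time $4\ln12<10$, and then remain in $19.5\le s<20$. All this takes less than $300$ time units.

A trajectory from $\Omega$ first follows~\eqref{eq:funnel}, under which $s$ increases while $|z|$ and $|p-p_0|$ do not increase. It spends a time $8\ln(1+h^{-7})\ge56\ln(1/h)$ in the zone $|s+20|\le4$. There, after a bounded time, both offsets decay exponentially at rate $1/10$. The trajectory thus reaches $s=-10$ in time $O(\log m)$, with $|z|,|p-p_0|=O(h^{5.6})$, and so it is centred. Choose an integer $T_1=O(\log m)$, with $T_1\ge300$, by which all these trajectories have reached $s=19.5$ on lane $B$.

For both choices of $(S,T)$ in the theorem, the trajectories of $f$ from $S$ stay at distance at least $1$ from the complement of $X$. At time $T$ they satisfy
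\[
|x_1|\le b,\qquad19.5\le x_2\le20,\qquad x_3=1+p_\infty .
\]

Finally, let $D$ be given by Lemma~\ref{lem:sample} with $\nu=3^{-T_1}h^5$. It is computed in polynomial time. Its states are $\nu$-dense in $K$, so $N$ exceeds the size of the graph. If an element of $\cF(D)$ and an element of $\cE(g)$ are $\nu$-close on $B_0$, Gr\"onwall's inequality shows that their trajectories from a point of $S$ differ on $[0,T]$ by at most $\nu e^T\le h^5<\Delta h^4$.

If the graph is not $3$-colourable, Lemma~\ref{lem:height}(a) therefore shows that every field in $\cF(D)$ steers $S$ into $X_T$ without leaving $X$. If it is $3$-colourable, Lemma~\ref{lem:height}(b) shows that an element of $\cF(D)$ that is $\nu$-close to $\bar f$ sends all of $S$ into $\{x_3>1\}$, which is disjoint from $X_T$. \hfill$\square$

\end{document}
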